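\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A One-Inequality Proof of Feasibility and Near-Optimality for Dual-Based Resource Management in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dual descent for maximizing a network utility under constraints on long-term average performance. The main theorem of NaderiAlizadeh, Eisen, and Ribeiro states that its decisions are almost surely feasible and that their expected utility is within an explicit constant of the optimum. We give a short, elementary proof with the same constant. Both claims are read off one inequality. The proof uses no dual function, no strict feasibility, and no stability property of the dual variables. The inequality also applies to state-augmented policies, for which we show that the stated optimality gap needs an extra term and supply that term. For power control, it gives feasibility under arbitrary stationary ergodic fading with integrable rates.
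\end{abstract}

\section{Introduction}

Wireless networks are commonly asked to meet their service requirements on average over time rather than in every slot. Radio resource management (RRM) is therefore often posed as the maximization of a utility of the average performance, under constraints on that same average~\cite{ribeiro,eisen}. Dual descent is a natural algorithm for such problems, and \emph{state-augmented} policies, which receive the dual variables as an input, are trained to imitate it~\cite{calvo,source,uslu,camargo}.

The basic guarantee for this approach is Theorem~1 of NaderiAlizadeh, Eisen, and Ribeiro~\cite{source}: the decisions of dual descent are almost surely feasible and near-optimal in expectation. Their proof, modeled on~\cite{calvo}, studies the dual variables. It introduces the dual function and an optimal multiplier, invokes a subgradient inequality and a zero duality gap, and uses strict feasibility to show that a sublevel set is compact. It then deduces tightness of the multipliers and argues feasibility by contradiction. Near-optimality takes a second argument. Later work quotes the result~\cite{uslu} or again bounds the multipliers~\cite{camargo}. The simplest earlier route that we know is Neely's drift-plus-penalty analysis~\cite{neely,neelysimple}. It avoids the dual function, but still reaches feasibility through a stability theorem, which says that the multipliers grow sublinearly almost surely.

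In this paper, we remove the stability stage. We compare the dual iterates with a multiplier proportional to the \emph{final constraint violation}. One telescoping sum then bounds the utility minus a growing multiple of the squared violation, and both claims follow. The tools are classical. The telescoping sum is the regret bound of online gradient descent~\cite{zinkevich}. Choosing the comparison multiplier in hindsight is an idea we take from Mahdavi, Jin, and Yang~\cite{mahdavi}, who use it for a regularized primal-dual method. Passing from mean-square to almost-sure convergence along the perfect squares comes from Rajchman's proof of the strong law~\cite[Sec.~5.1]{chung}, and a similar sampling step appears in~\cite{neely}. Our contribution is to show that these few steps prove the whole theorem.

The same inequality has two further uses. The first concerns the companion result for state-augmented policies~\cite[Theorem~2]{source}. It cannot be proved as stated, because its constant is too small; we give a counterexample and a corrected version. The second concerns power control, where a summation by parts proves feasibility with no probabilistic argument at all.

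Section~\ref{sec:formulation} sets up the problem and Section~\ref{sec:dual} states the main theorem. Sections~\ref{sec:augmented} and~\ref{sec:power} treat state augmentation and power control, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is Appendix~\ref{app:main}, which relies on none of the cited results.

\section{Problem Formulation}\label{sec:formulation}

We use the model of~\cite{source}. At time $t=0,1,\dots$, the network is in a random state $H_t$, and a decision $p\in\R^a$ yields the performance $f(H_t,p)$, which lies in a convex set $\X\subseteq\R^b$. The utility $\U:\X\to\R$ and the components of the constraint function $g:\X\to\R^c$ are concave.\footnote{In~\cite{source}, $\X=\R^b$. We also allow smaller domains, since a concave function that is bounded on all of $\R^b$ is constant.} Vector inequalities, limits, and the positive part $[\cdot]_+$ are componentwise, and $\|\cdot\|$ is the Euclidean norm.

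A policy $p(H;\theta)$ with a fixed parameter $\theta\in\Theta$ has the long-term utility and constraint values
\begin{equation*}
\U_\infty(\theta)=\lim_{T\to\infty}\U\Big(\frac1T\sum_{t<T}f(H_t,p(H_t;\theta))\Big),
\qquad
g_\infty(\theta)=\lim_{T\to\infty}g\Big(\frac1T\sum_{t<T}f(H_t,p(H_t;\theta))\Big).
\end{equation*}
As in~\cite{source}, these ergodic limits are taken to be deterministic. We call $\theta$ \emph{feasible} if $g_\infty(\theta)\ge0$. The benchmark is the finite optimal value
\begin{equation*}
P^\star=\sup\{\U_\infty(\theta):\theta\text{ is feasible}\}.
\end{equation*}
No convexity in $\theta$ is assumed.

\section{Parameterized RRM Algorithms in the Dual Domain}\label{sec:dual}

Divide time into windows $I_k=\{kT_0,\dots,(k+1)T_0-1\}$. Define the window average of a policy and the Lagrangian of a performance vector by
\begin{equation*}
x_k(\theta)=\frac1{T_0}\sum_{t\in I_k}f(H_t,p(H_t;\theta)),
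\qquad
\ell(x,\mu)=\U(x)+\mu^\top g(x).
\end{equation*}
Given a step size $\eta>0$ and a fixed $\mu_0\in\R^c_+$, the algorithm of~\cite{source} is
\begin{align}
\theta_k&\in\arg\max_{\theta\in\Theta}\ \ell(x_k(\theta),\mu_k),\qquad x_k=x_k(\theta_k),\label{eq:primal}\\
\mu_{k+1}&=[\mu_k-\eta\, g(x_k)]_+,\label{eq:dual}
\end{align}
with any measurable choice of maximizers. The average performance of its decisions and their constraint violation are
\begin{equation*}
\bar x_T=\frac1T\sum_{t<T}f\big(H_t,p(H_t;\theta_{\lfloor t/T_0\rfloor})\big),
\qquad
v_T=[-g(\bar x_T)]_+.
\end{equation*}
In particular, $\bar x_{KT_0}=\frac1K\sum_{k<K}x_k$.

Two conditions are used in the proof in~\cite[Appendix~A-C]{source}, although they are not listed in the theorem there. We state them explicitly and add no others.

\begin{assumption}\label{as:standing}
(a) Window averages are unbiased: for every $k$ and every fixed $\theta$,
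\begin{equation*}
\E[\U(x_k(\theta))]=\U_\infty(\theta),\qquad \E[g(x_k(\theta))\mid\mu_k]=g_\infty(\theta).
\end{equation*}
(b) The expected utilities $\E[\U(\bar x_T)]$ form a convergent sequence of real numbers.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
Let Assumption~\ref{as:standing} hold. Suppose that $|g_i|\le G$ on $\X$ for all $i$, and that some parameter is feasible. Then the decisions generated by \eqref{eq:primal}--\eqref{eq:dual} are feasible,
\begin{equation}\label{eq:feas}
\liminf_{T\to\infty}g(\bar x_T)\ge0\quad\text{a.s.},
\end{equation}
and near-optimal,
\begin{equation}\label{eq:opt}
\lim_{T\to\infty}\E[\U(\bar x_T)]\ge P^\star-\frac{c\eta G^2}{2}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This is slightly stronger than the original statement, which asks for a strictly feasible parameter and writes~\eqref{eq:feas} with a limit, whose existence we do not need. The inequality behind both claims is that, for every $K\ge1$,
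\begin{equation}\label{eq:key}
\boxed{\ \E[\U(\bar x_{KT_0})]-\frac{\eta K}{2}\,\E\|v_{KT_0}\|^2\ \ge\ P^\star-\frac{c\eta G^2}{2}-\frac{\|\mu_0\|^2}{2\eta K}.\ }
\end{equation}
Thus the algorithm remains near-optimal even when it is charged for its squared violation at a price proportional to $K$. Since the expected utility is bounded, the violation must vanish.

\begin{remark}
Assumption~\ref{as:standing}(a) cannot simply be deleted. Take $T_0=1$, $\mu_0=0$, $p(H;\theta)=\theta\in[0,1]$, and $f(H,p)=pH$. Let $H_0=(1,1)$, and let the later states alternate between $(1,0)$ and $(0,1)$. On $\X=[0,1]^2$, set $\U(y,z)=-y-z$ and $g(y,z)=\min(y,z)-1/4$. The parameter $\theta=1$ has slack at least $1/4$ at every horizon. Yet the algorithm always selects $\theta_k=0$, so $g(\bar x_T)=-1/4$ for all $T$.
\end{remark}

\section{The State-Augmented RRM Algorithm}\label{sec:augmented}

To avoid solving~\eqref{eq:primal} online, \cite{source} trains a policy $p(H,\mu;\phi)$. Its parameter $\phi^\star\in\Phi$ maximizes the expected Lagrangian when $\mu$ is drawn from a distribution $p_\mu$. At execution, the update~\eqref{eq:dual} is driven by
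\begin{equation}\label{eq:sa}
x_k=\frac1{T_0}\sum_{t\in I_k}f(H_t,p(H_t,\mu_k;\phi^\star)).
\end{equation}
In this section, $\mu_k$ and $\bar x_T$ refer to this run. The class $\Phi$ is \emph{near-universal with degree $\epsilon$} if every policy of the form $p(H;\theta(\mu))$ is approximated by a member of the class with $p_\mu$-mean error at most $\epsilon$ in the norm $\|\cdot\|_\infty$. Lipschitz constants below also refer to this norm.

Suppose that $\U$ is $1$-Lipschitz, that $f$ is $M$-Lipschitz in $p$, and that the class is near-universal. Then \cite[Theorem~2]{source} asserts feasibility together with the optimality gap $c\eta G^2/2+M\epsilon$. The argument there treats the exact and the learned algorithms as if they shared one sequence of dual variables. In general they do not, and the assertion can fail.

\begin{proposition}\label{prop:counter}
There is a deterministic instance that satisfies Assumption~\ref{as:standing} and all hypotheses of \cite[Theorem~2]{source}, in which every $\mu_k$ has distribution $p_\mu$, and for which $\lim_{T\to\infty}\U(\bar x_T)<P^\star-c\eta G^2/2-M\epsilon$.
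\end{proposition}

\begin{proof}
See Appendix~\ref{app:sa}.
\end{proof}

The reason is that an approximation error also consumes constraint slack, and restoring that slack costs utility. To account for this, let $\theta_k$ maximize $\ell(x_k(\theta),\mu_k)$ at the multiplier actually visited, and measure the error of the trained policy by
\begin{equation*}
\delta_k=\frac1{T_0}\sum_{t\in I_k}\|p(H_t,\mu_k;\phi^\star)-p(H_t;\theta_k)\|_\infty.
\end{equation*}

\begin{theorem}\label{thm:sa}
Let the hypotheses of Theorem~\ref{thm:main} hold for the run \eqref{eq:dual}, \eqref{eq:sa}. Let $\U$ be $1$-Lipschitz, each $g_i$ be $L$-Lipschitz, and $f$ be $M$-Lipschitz in $p$. Assume one of the following:
\begin{itemize}
\item[(i)] $\E[\delta_k]\le\epsilon$ and $\|\mu_k\|_1\le R$ a.s., for all $k$;
\item[(ii)] $\E[\delta_k\mid\mu_k]\le\epsilon$ for all $k$, and $g_\infty(\hat\theta)\ge G'\one$ for some $\hat\theta$ and some positive $G'\ge LM\epsilon$. In this case, put $R=(P^\star-\U_\infty(\hat\theta))/G'$.
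\end{itemize}
Then~\eqref{eq:feas} holds, and
\begin{equation}\label{eq:saopt}
\lim_{T\to\infty}\E[\U(\bar x_T)]\ge P^\star-\frac{c\eta G^2}{2}-M\epsilon(1+LR).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sa}.
\end{proof}

The proof in~\cite{source} supposes that $\phi^\star$ attains the error $\epsilon$ and that the multipliers follow $p_\mu$. When $p_\mu$ has bounded support, this is case~(i). Case~(ii) places no bound on the multipliers. The counterexample shows that the coefficient of the new term $LRM\epsilon$ cannot be lowered. A similar product of multiplier size and approximation error occurs in the duality gap bound of~\cite{eisen}, and~\eqref{eq:saopt} is consistent with the restatement in~\cite[Theorem~1]{uslu}, which leaves the constant unspecified.

\section{Application to Power Control}\label{sec:power}

In the $m$-user interference channel of~\cite{source}, the decisions are transmit powers $p\in[0,P_{\max}]^m$, and
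\begin{equation*}
f_i(H_t,p)=\log_2\Big(1+\frac{p_i|h_{ii,t}|^2}{N+\sum_{j\ne i}p_j|h_{ji,t}|^2}\Big),
\qquad \U(x)=\one^\top x,\qquad g(x)=x-f_{\min}\one.
\end{equation*}
Here $h_{ji,t}$ are the channel gains, $N$ is the noise power, and $f_{\min}\ge0$ is the required rate. Under time-correlated Rayleigh fading, $g$ is unbounded and a window need not be unbiased given $\mu_k$, so Theorem~\ref{thm:main} does not apply. Feasibility nevertheless holds. Let $F_t=\sum_i\log_2(1+P_{\max}|h_{ii,t}|^2/N)$, an upper bound on the sum-rate at time $t$.

\begin{theorem}\label{thm:path}
Fix any sequence of channel states along which the time average of $F_t$ has a finite limit, and the average rates of some fixed parameter $\hat\theta$ converge to a vector that is at least $f_{\min}\one$. Then the decisions generated by \eqref{eq:primal}--\eqref{eq:dual} satisfy $\liminf_{T\to\infty}\bar x_T\ge f_{\min}\one$.
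\end{theorem}

\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

Birkhoff's theorem says that time averages of an integrable function of a stationary ergodic process converge almost surely to its mean. Hence the hypotheses hold almost surely for every stationary ergodic channel with $\E[F_0]<\infty$ that admits a feasible parameter. Sample-path guarantees of this kind are known for cone scheduling of queues~\cite{ross}, and summation by parts is a familiar way to handle correlated noise in stochastic approximation~\cite{kushner}.

\section{Concluding Remarks}\label{sec:conclusion}

We derived the almost-sure feasibility and the near-optimality of dual descent from one inequality, without analyzing the long-run behavior of the dual variables. The primal step enters only through a lower bound on the Lagrangian along the trajectory. Changing that bound gave a corrected guarantee for state-augmented policies and a sample-path feasibility guarantee for power control.

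\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A Joint Bound on Utility and Violation}

\begin{lemma}\label{lem}
Let $x_0,\dots,x_{K-1}\in\X$ be arbitrary, and let $\mu_k$ follow~\eqref{eq:dual}. Put $\bar x=\frac1K\sum_{k<K}x_k$ and $v=[-g(\bar x)]_+$. Then
\begin{equation}\label{eq:lem}
\U(\bar x)-\frac{\eta K}{2}\|v\|^2\ \ge\ \frac1K\sum_{k<K}\Big(\ell(x_k,\mu_k)-\frac\eta2\|g(x_k)\|^2\Big)-\frac{\|\mu_0\|^2}{2\eta K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=\eta Kv$. Since $\lambda\ge0$, we have $\|\mu_{k+1}-\lambda\|^2\le\|\mu_k-\lambda-\eta g(x_k)\|^2$. Expanding the square gives
\begin{equation*}
\ell(x_k,\mu_k)-\frac\eta2\|g(x_k)\|^2\ \le\ \ell(x_k,\lambda)+\frac{\|\mu_k-\lambda\|^2-\|\mu_{k+1}-\lambda\|^2}{2\eta}.
\end{equation*}
By concavity of $\ell(\cdot,\lambda)$ and telescoping, the average of the right side over $k<K$ is at most $\ell(\bar x,\lambda)+\|\mu_0-\lambda\|^2/(2\eta K)$. Finally, $\ell(\bar x,\lambda)=\U(\bar x)-\eta K\|v\|^2$, and $\|\mu_0-\lambda\|^2\le\|\mu_0\|^2+\eta^2K^2\|v\|^2$ because $\mu_0^\top\lambda\ge0$.
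\end{proof}

For each fixed $k$, the vector $\mu_k$ is nonnegative and bounded, as $g$ is bounded. So for any feasible $\theta$, the maximization in~\eqref{eq:primal} and Assumption~\ref{as:standing}(a) give
\begin{equation}\label{eq:compare}
\E[\ell(x_k(\theta_k),\mu_k)]\ \ge\ \E[\ell(x_k(\theta),\mu_k)]\ =\ \U_\infty(\theta)+\E[\mu_k]^\top g_\infty(\theta)\ \ge\ \U_\infty(\theta).
\end{equation}
Taking the supremum over feasible $\theta$ yields
\begin{equation}\label{eq:lower}
\E[\ell(x_k,\mu_k)]\ge P^\star.
\end{equation}
Since $\|g(x_k)\|^2\le cG^2$, taking expectations in~\eqref{eq:lem} proves~\eqref{eq:key}.

\subsection{Proof of Feasibility in~\eqref{eq:feas}}

The expected utilities converge, so they are bounded, and~\eqref{eq:key} gives $\E\|v_{KT_0}\|^2=O(1/K)$. Therefore $\sum_{n\ge1}\|v_{n^2T_0}\|^2$ has finite expectation, and $v_{n^2T_0}\to0$ almost surely.

Given $T\ge T_0$, let $S$ be the largest number of the form $n^2T_0$ with $S\le T$. Then $\bar x_T$ is a convex combination of $\bar x_S$, with weight $S/T$, and a point of $\X$. By concavity,
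\begin{equation}\label{eq:fill}
g(\bar x_T)\ \ge\ -\frac ST\,v_S-\Big(1-\frac ST\Big)G\one.
\end{equation}
As $T\to\infty$, we have $S/T\to1$, so the right side tends to zero almost surely. \hfill$\square$

\subsection{Proof of Optimality in~\eqref{eq:opt}}

Drop the violation term from~\eqref{eq:key} and let $K\to\infty$. \hfill$\square$

\begin{remark}
The optimality half is essentially the usual argument~\cite{neely,calvo,source}. The saving is in feasibility. The drift-plus-penalty route bounds the second moments of $\mu_K$, proves $\mu_K/K\to0$ at sparse times, and extends this to all $K$~\cite[Theorem~3 and Appendix~E]{neely}. It then sums the dual recursion a second time to pass from the multipliers to the constraints~\cite[eq.~(23)]{neelysimple}. In the present model, it must also apply concavity and treat incomplete windows. Here Lemma~\ref{lem} bounds the violation itself, so the multiplier estimates and the second summation disappear. The single step~\eqref{eq:fill} covers both the gaps between sampling times and the incomplete windows.
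\end{remark}

\section{Proofs of Proposition~\ref{prop:counter} and Theorem~\ref{thm:sa}}\label{app:sa}

\subsection{Proof of Proposition~\ref{prop:counter}}

Fix $0<\alpha<1$ and $0<\epsilon\le\alpha/2$. Take a single network state, $p(H;\theta)=\theta\in\R^2$, $\X=[0,1]^2$, and
\begin{equation*}
f(H,p)=\big(\min(|p_1|,1),\min(|p_2|,1)\big),\qquad \U(y,z)=y,\qquad g(y,z)=\alpha(1-y)-z.
\end{equation*}
Then $c=G=M=1$, the value $P^\star=1$ is attained at $\theta=(1,0)$, and $\hat\theta=(0,0)$ has slack $G'=\alpha$.

Let $p_\mu$ be the point mass at $\mu_0=1/\alpha$, and let $p(H,\mu;\phi)=\phi$ with $\Phi=\{\phi\in\R^2:|\phi_2|\ge\epsilon\}$. Every point of $\R^2$ is within $\epsilon$ of $\Phi$, so the class is near-universal with degree $\epsilon$. At $\mu_0$, the Lagrangian equals $1-z/\alpha$, which is maximized over $\Phi$ by $\phi^\star=(1-\epsilon/\alpha,\epsilon)$. This decision has $g=0$. Hence $\mu_k=\mu_0$ for all $k$, and the utility is always $1-\epsilon/\alpha$. This is less than $1-\eta/2-\epsilon$ whenever $\eta<2\epsilon(1/\alpha-1)$. \hfill$\square$

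No other choice of $\phi^\star$ or $\mu_0$ restores both claims of \cite[Theorem~2]{source}: every decision in $\Phi$ has $z\ge\epsilon$, so $g\ge0$ forces $y\le1-\epsilon/\alpha$. Moreover, with $\theta_k=(1-\epsilon/\alpha,0)$, both cases of Theorem~\ref{thm:sa} hold with $L=1+\alpha$ and $R=1/\alpha$. The term $M\epsilon(1+LR)$ is then $1+2\alpha$ times the true loss $\epsilon/\alpha$. Since $\alpha$ and $\eta$ can be arbitrarily small, the coefficient of $LRM\epsilon$ in~\eqref{eq:saopt} is sharp.

\subsection{Proof of Theorem~\ref{thm:sa}}

Appendix~\ref{app:main} uses the primal step only through~\eqref{eq:lower}. It therefore suffices to prove~\eqref{eq:lower} with $P^\star-M\epsilon(1+LR)$ in place of $P^\star$. Since $\|x_k-x_k(\theta_k)\|_\infty\le M\delta_k$, we have
\begin{equation*}
\ell(x_k,\mu_k)\ \ge\ \ell(x_k(\theta_k),\mu_k)-M(1+L\|\mu_k\|_1)\,\delta_k.
\end{equation*}
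By~\eqref{eq:compare}, the first term on the right has expectation at least $P^\star$. This settles case~(i).

In case~(ii), put $r=\E\|\mu_k\|_1$. Taking $\theta=\hat\theta$ in~\eqref{eq:compare} shows that the same expectation is also at least $\U_\infty(\hat\theta)+G'r=P^\star+G'(r-R)$. Conditioning the error term on $\mu_k$ and using $G'\ge LM\epsilon$, we obtain
\begin{equation*}
\E[\ell(x_k,\mu_k)]\ \ge\ P^\star+G'[r-R]_+-M\epsilon(1+Lr)\ \ge\ P^\star-M\epsilon(1+LR),
\end{equation*}
as required. \hfill$\square$

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

Let $a_k=mf_{\min}+\frac1{T_0}\sum_{t\in I_k}F_t$, so that $\|g(x_k)\|\le a_k$ and $\|\mu_{k+1}-\mu_k\|\le\eta a_k$. The averages of $a_k$ converge, so $\sum_{k<K}a_k=O(K)$ and $\max_{k<K}a_k=o(K)$. Consequently,
\begin{equation}\label{eq:growth}
\sum_{k<K}\|g(x_k)\|^2=o(K^2),\qquad \|\mu_K\|+\sum_{k<K}\|\mu_{k+1}-\mu_k\|=O(K).
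\end{equation}
Since $g$ is affine, the averages of $g(x_k(\hat\theta))$ converge to some $\gamma\ge0$. Put $s_k=\sum_{j<k}(g(x_j(\hat\theta))-\gamma)$, so that $\max_{k\le K}\|s_k\|=o(K)$. Using~\eqref{eq:primal}, the nonnegativity of the rates and of $\mu_k^\top\gamma$, and summation by parts, we get
\begin{equation*}
\sum_{k<K}\ell(x_k,\mu_k)\ \ge\ \sum_{k<K}\mu_k^\top(s_{k+1}-s_k)\ =\ \mu_K^\top s_K-\sum_{k<K}(\mu_{k+1}-\mu_k)^\top s_{k+1}.
\end{equation*}
By~\eqref{eq:growth}, the last expression is $o(K^2)$, and so the right side of~\eqref{eq:lem} is at least $-o(K)$. Also, $\U(\bar x_T)\le\frac1T\sum_{t<T}F_t=O(1)$. Lemma~\ref{lem} therefore gives $v_{KT_0}\to0$. For general $T$, take $K=\lfloor T/T_0\rfloor$. Rates are nonnegative, so $\bar x_T\ge(KT_0/T)\,\bar x_{KT_0}$, and the claim follows. \hfill$\square$

\begin{remark}
The same argument works in the general model when $\U$ and $g$ are bounded. Then~\eqref{eq:growth} is immediate, the utility terms add only $O(K)$ to the sum, and~\eqref{eq:fill} with $S=KT_0$ handles incomplete windows. Thus~\eqref{eq:feas} holds on every sample path along which the averages of $g(x_k(\hat\theta))$ have a nonnegative limit for some $\hat\theta$. In that setting, even the sampling along squares is unnecessary.
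\end{remark}

\end{document}
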